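\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gE}{\gamma_{\mathrm E}}

\title{Utility-Invariant Ranking and the Optimal Stakes\\
for Many Simultaneous Independent Multi-Outcome Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bettor who faces simultaneous independent events and keeps some cash is known to back the same outcomes whatever the utility function. We determine how much is bet on them when the events are numerous. The outcomes of all events are ranked by a single explicit index $\sigma$, and for every utility and every cap on exposure the support is an initial segment of this ranking. For logarithmic, CRRA and similar utilities, we give a closed-form approximation to the leading stakes, with an error bound. The main theorem concerns the remaining bets, which are most of the support. If the indices are evenly spread with density $d$, the cash $c$ and the payout $g$ of such a bet satisfy
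\[
  U'(c+g)\asymp\frac{1}{d\,M(\sigma)},
  \qquad M(\sigma)=\Prob(\text{every better-ranked bet loses}).
\]
Thus the weights, measured in marginal utility, are utility-invariant up to constant factors. For long shots we find the exact constant: the Kelly payout is asymptotic to $e^{-\gE}d\,M(\sigma)$, where $\gE$ is Euler's constant.
\end{abstract}

\section{Introduction}
The optimal strategy for one race is explicit; see Kelly \cite{Kelly} and Smoczynski and Tomkins \cite{ST}. For simultaneous independent events, Long \cite{Long} proved that when cash is positive the support is found event by event and does not depend on the utility, extending a one-event result that he credits to Smoczynski and Miles. This settles which outcomes to back and leaves open how much to put on them. Parlays restore a product formula for logarithmic utility \cite{GJK,LongParlay}. Without parlays, the amounts have been studied numerically by Whitrow \cite{Whitrow} and by Tepelyan and Lam \cite{TL}, and through a small-edge expansion for a fixed number of events by Long \cite{LongParlay}.

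The closest work on large markets consists of two approximate calculations. For lognormal assets with uniformly distributed means, Laureti, Medo and Zhang \cite{LMZ} find that the Kelly portfolio concentrates on about $\sqrt m$ of $m$ assets, with linearly decreasing weights. For identical binary games, Medo, Pis'mak and Zhang \cite{MPZ} find that the cash is about a constant times the probability of losing every game. They note that their approximation does not work well when the games differ.

This paper treats different events with any number of outcomes. Its starting point is that Long's threshold is one level of an index which compares outcomes across events (Theorem \ref{thm:index}). In a large market the ranking splits in two. The leading bets absorb the bankroll and obey a mean--variance formula (Theorem \ref{thm:leading}), a rigorous counterpart of the picture in \cite{LMZ}. That formula assigns zero to all other bets, although by Long's theorem they are active. Our main result, Theorem \ref{thm:main}, gives their size. For a Kelly bettor, each is of the order of the density of the indices times the probability that all better-ranked bets lose. Theorem \ref{thm:constant} supplies the exact constant for long shots.

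The explanation is that each later bet insures against the failure of those before it. The proof makes this precise through a size-biasing inequality, which limits the total probability of the bets that can share one scale of payouts.

\section{Model and regular utilities}
We use the model of \cite{Long}. There are $m$ independent events $X_1,\dots,X_m$, each with finitely many outcomes. Outcome $i$ of event $\ell$ has probability $p_{\ell i}>0$ and state price $\pi_{\ell i}>0$, and $\sum_i\pi_{\ell i}\ge1$. A portfolio has cash $c\ge0$ and \emph{payouts} $g_{\ell i}\ge0$. The \emph{stakes} are $\pi_{\ell i}g_{\ell i}$, and
\[
  c+\sum_{\ell,i}\pi_{\ell i}g_{\ell i}=1 .
\]
Write
\[
  G_\ell:=g_{\ell,X_\ell},\qquad W:=c+\sum_\ell G_\ell,\qquad R_\ell:=W-G_\ell .
\]
The bettor maximizes $\E U(W)$, possibly subject to an exposure cap $c\ge c_0$, where $0\le c_0<1$.

\begin{definition}
A utility $U$ on $(0,\infty)$ is \emph{admissible} if it is $C^1$ and strictly concave with $U'>0$. It is \emph{regular} if, moreover, it is $C^4$ and for some $L\ge1$
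\[
  \frac1L\le-\frac{wU''(w)}{U'(w)}\le L,
  \qquad
  0\le-\frac{wU'''(w)}{U''(w)}\le L
  \qquad(w>0).
\]
\end{definition}

The logarithm and all CRRA utilities are regular. For regular $U$, the function $U'$ is convex and decreases from $\infty$ to $0$, and
\begin{equation}\label{eq:doubling}
  U'(tw)\ge t^{-L}U'(w),\qquad |U''(tw)|\ge t^{-L}|U''(w)|\qquad(t\ge1).
\end{equation}

We extend $U$ and $U'$ to $0$ by their limits, so an optimum exists by compactness. From now on $(c,g)$ is an optimum with $\min_i g_{\ell i}=0$ for every $\ell$. This loses nothing, since a payout common to all outcomes of an event can be moved into cash. Then $\Prob(W=c)>0$. Hence $c>0$ if $U'(0)=\infty$, because otherwise mixing in a little cash would be an improvement. The Kuhn--Tucker conditions give $\lambda>0$ with
\begin{equation}\label{eq:kkt}
  \E U'(W)\le\lambda,
  \qquad
  \E U'(R_\ell+g_{\ell i})\le\lambda z_{\ell i},
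  \qquad z_{\ell i}:=\frac{\pi_{\ell i}}{p_{\ell i}},
\end{equation}
with equality in the first if $c>c_0$ and in the second if $g_{\ell i}>0$.

\begin{definition}
Let $S_\ell(z):=\sum_j\min(\pi_{\ell j},zp_{\ell j})$. The \emph{index} of outcome $(\ell,i)$ is
\[
  \sigma_{\ell i}:=S_\ell(z_{\ell i}).
\]
A smaller index is a better rank. A \emph{bet} is an outcome with $\sigma_{\ell i}<1$.
\end{definition}

The function $S_\ell$ is strictly increasing on $[0,\max_i z_{\ell i}]$, and $S_\ell^{-1}$ denotes its inverse there. If one event is sorted by increasing $z_i$, and $P_k,Q_k$ are the partial sums of its probabilities and prices, then
\[
  \sigma_{k+1}=Q_k+(1-P_k)z_{k+1}.
\]
So $\sigma_{k+1}<1$ is the single-event test comparing the edge ratio $1/z_{k+1}$ with $(1-P_k)/(1-Q_k)$. The last outcome of an event is never a bet, and the bets of an event have total price less than $1$.

For $I\subseteq\R$ and $s\le1$ put
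\[
  n(I):=\sum_{\text{bets}:\ \sigma_{\ell i}\in I}p_{\ell i},
  \qquad
  F_\ell(s):=\sum_{i:\ \sigma_{\ell i}<s}p_{\ell i},
  \qquad
  M(s):=\prod_\ell\bigl(1-F_\ell(s)\bigr).
\]
Thus $n(I)$ is the expected number of winning bets with index in $I$, and $M(s)$ is the probability of the event $A_s$ that every bet of index less than $s$ loses. Let $r_*:=\max p_{\ell i}/\pi_{\ell i}$, so that $s_*:=1/r_*$ is the least index. We assume $r_*>1$, since otherwise there are no bets. Fix $\bar r$ and $\kappa>0$ with
\[
  r_*\le\bar r,\qquad 1-F_\ell(1)\ge\kappa\quad\text{for every }\ell .
\]
Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $U,\kappa,\bar r$ unless stated otherwise. They may change from line to line.

\section{The index identity}

\begin{theorem}[Utility-invariant ranking]\label{thm:index}
Let $U$ be admissible, let $0\le c_0<1$, and put $\theta:=\E U'(W)/\lambda\le1$. Then
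\[
  g_{\ell i}>0\iff\sigma_{\ell i}<\theta ,
\]
and $\theta=1$ if $c>c_0$. Within each event the payout is a nonincreasing function of the index. Every active outcome satisfies
\begin{equation}\label{eq:identity}
  \sigma_{\ell i}=\frac1\lambda\,\E\,U'\bigl(W+(g_{\ell i}-G_\ell)_+\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $f_\ell(y):=\E U'(R_\ell+y)/\lambda$, which is strictly decreasing. By \eqref{eq:kkt},
\[
  f_\ell(g_{\ell i})=\min\bigl(z_{\ell i},f_\ell(0)\bigr).
\]
This gives the monotonicity and shows that $g_{\ell i}>0$ exactly when $z_{\ell i}<f_\ell(0)$. By independence it also gives, for $y\ge0$,
\[
  \frac1\lambda\E\,U'\bigl(W+(y-G_\ell)_+\bigr)
  =\E f_\ell\bigl(\max(G_\ell,y)\bigr)
  =\sum_jp_{\ell j}\min\bigl(z_{\ell j},f_\ell(y)\bigr)
  =S_\ell\bigl(f_\ell(y)\bigr).
\]
The choice $y=g_{\ell i}>0$ is \eqref{eq:identity}, and $y=0$ gives $\theta=S_\ell(f_\ell(0))$. Some outcome is inactive, so $f_\ell(0)\le\max_jz_{\ell j}$. Therefore $z_{\ell i}<f_\ell(0)$ is equivalent to $\sigma_{\ell i}<\theta$.
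\end{proof}

The case $y=0$ of this computation is Long's threshold identity. For two-outcome events the index of a bet is the reciprocal of its mean return, and the ranking is the ordering of independent assets by their means found by McEntire \cite{McEntire}.

In all later results $U$ is regular and $c_0=0$. Then $c>0$ and $\theta=1$, so the active outcomes are exactly the bets. Define
\[
  \phi(x):=\frac1\lambda\E U'(W+x)\quad(x\ge0),
  \qquad \xi:=\phi^{-1}:(0,1]\to[0,\infty).
\]
The function $\phi$ is convex and decreases from $1$ to $0$. The payouts of all events follow the one curve $\xi$.

\begin{proposition}[Common payout curve]\label{prop:curve}
Every bet satisfies
\begin{equation}\label{eq:curve}
  \xi(\sigma_{\ell i})\le g_{\ell i}\le\xi(\sigma_{\ell i})/\kappa .
\end{equation}
Moreover $1\le\E W\le r_*$ and $\lambda=\E[WU'(W)]\asymp1$.
\end{proposition}

\begin{proof}
Put $\Delta:=(g_{\ell i}-G_\ell)_+$. Since $\Delta\le g_{\ell i}$, \eqref{eq:identity} gives $\sigma_{\ell i}\ge\phi(g_{\ell i})$, the first inequality. Since $f_\ell$ is convex,
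\[
  \phi(\E\Delta)-\sigma_{\ell i}
  =\E\bigl[f_\ell(G_\ell+\E\Delta)-f_\ell(G_\ell+\Delta)\bigr]
  \ge\E\bigl[f_\ell'(G_\ell+\Delta)\,(\E\Delta-\Delta)\bigr].
\]
Both factors on the right are nondecreasing functions of $G_\ell$, and the second has mean zero, so the expectation is nonnegative. Hence $\xi(\sigma_{\ell i})\ge\E\Delta\ge\kappa g_{\ell i}$.

The budget gives $\E W\le r_*$, and $U(\E W)\ge\E U(W)\ge U(1)$ gives $\E W\ge1$. Multiplying the conditions \eqref{eq:kkt} by $c$ and by $p_{\ell i}g_{\ell i}$ and summing gives $\lambda=\E[WU'(W)]$. Splitting this expectation at $W=1/2$ yields $\lambda\le\lambda/2+r_*U'(1/2)$. Jensen's inequality yields $\lambda=\E U'(W)\ge U'(r_*)$.
\end{proof}

\section{The leading stakes}
The small parameter of this section is
\[
  \eps:=\min\Bigl\{1-s_*,\ \inf_{t>0}\Bigl(t+\frac1{n([s_*,s_*+t])}\Bigr)\Bigr\}.
\]
It is small when many bets are nearly as good as the best one, and also when all edges are small. For $0\le\vartheta\le1$ define
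\[
  \hat g_{\ell i}(\vartheta):=T\bigl(S_\ell^{-1}(\vartheta)-z_{\ell i}\bigr)_+,
  \qquad T:=\frac{r_*U'(r_*)}{|U''(r_*)|},
  \qquad B(\vartheta):=\sum_{\ell,i}\pi_{\ell i}\hat g_{\ell i}(\vartheta).
\]
Here $S_\ell^{-1}(\vartheta)=(\vartheta-Q)/(1-P)$, where $P$ and $Q$ are the probability and price masses of the outcomes of event $\ell$ with index below $\vartheta$. Let $\hat\theta$ be the largest $\vartheta\le1$ with $B(\vartheta)\le1$. Since $B$ is piecewise linear, $\hat\theta$ is found by sorting the indices.

\begin{theorem}[Leading stakes]\label{thm:leading}
There is a constant $C_0$ with the following property. If $\eps\le1/C_0$ and $\tau:=e^{-1/(C_0\eps)}$, then there is a level $\theta_*=s_*+O(\eps)$ in $(0,1]$ such that every outcome satisfies
\begin{equation}\label{eq:leading}
  g_{\ell i}=\bigl(1+O(\eps)\bigr)\hat g_{\ell i}(\theta_*)+O(\tau).
\end{equation}
Moreover $\lambda=r_*U'(r_*)+O(\eps)$, and
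\begin{equation}\label{eq:ellone}
  \sum_{\ell,i}\pi_{\ell i}\bigl|g_{\ell i}-\hat g_{\ell i}(\hat\theta)\bigr|\le C(\eps+m\tau).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: all payouts are $O(\eps)$.}
From $s_*\le U'(\xi(s_*))/\lambda$ we get $\xi(s_*)\le C$. Since $\Prob(W\le2r_*)\ge1/2$, we have $|\phi'|\ge1/C$ on $[0,\xi(s_*)]$, so $\xi$ is $C$-Lipschitz on $[s_*,1]$. Also $\xi(1)=0$, and for $s_*+t<1$ the bound \eqref{eq:curve} gives
\[
  \xi(s_*+t)\,n([s_*,s_*+t])\le\E W\le r_* .
\]
Hence $\xi(s_*)\le C\eps$ and $\max g_{\ell i}\le C\eps$.

\emph{Step 2: truncation.}
It follows that $\operatorname{Var}W\le\sum_\ell\E G_\ell^2\le C\eps$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\E e^{-tW}\le e^{-t+C\eps t^2}$ for $t>0$, and so $\Prob(W\le1/2)\le e^{-1/(C\eps)}$. By \eqref{eq:doubling}, for $C_0$ large,
\begin{equation}\label{eq:rare}
  U'(\tau)\,\Prob(W\le1/2)\le C\tau .
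\end{equation}
Let $u$ equal $U'$ on $[1/2,\infty)$ and equal the tangent of $U'$ at $1/2$ on $[0,1/2]$. Then $0<u\le U'$, and $u'$ is negative, bounded and Lipschitz. By \eqref{eq:rare},
\begin{equation}\label{eq:trunc}
  0\le\E\bigl[U'(V)-u(V)\bigr]\le C\tau
  \qquad\text{whenever }V\ge\max(W,\tau).
\end{equation}
Define $\theta_*:=\E u(W)/\lambda\le1$ and $\beta:=\E|u'(W)|/\lambda\asymp1$. Taking $V=W+\tau$ and $V=W$ in \eqref{eq:trunc} gives
\begin{equation}\label{eq:twofacts}
  \phi(\tau)\le\theta_*+C\tau,
  \qquad\text{and}\qquad
  \theta_*\ge1-C\tau\ \text{ if }c\ge\tau .
\end{equation}

\emph{Step 3: linearization.}
Fix an outcome, and put $\Delta:=(g_{\ell i}-G_\ell)_+$, $y_{\ell i}:=\E\Delta$ and $\tilde\sigma:=\E u(W+\Delta)/\lambda$. The function $\psi(v):=\E|u'(R_\ell+v)|/\lambda$ is $C$-Lipschitz and $\E\psi(G_\ell)=\beta$. By Step 1,
\[
  \theta_*-\tilde\sigma=\E\int_0^\Delta\psi(G_\ell+v)\,dv=\bigl(1+O(\eps)\bigr)\beta y_{\ell i}.
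\]
If $g_{\ell i}\ge\tau$, then $\sigma_{\ell i}=\tilde\sigma+O(\tau)$ by \eqref{eq:identity} and \eqref{eq:trunc}. If $g_{\ell i}<\tau$, then $y_{\ell i}<\tau$ and $\sigma_{\ell i}\ge\tilde\sigma\ge\theta_*-C\tau$. (For an inactive outcome, use $\sigma_{\ell i}\ge1$ in place of \eqref{eq:identity}.) In both cases
\begin{equation}\label{eq:linear}
  \beta y_{\ell i}=\bigl(1+O(\eps)\bigr)(\theta_*-\sigma_{\ell i})_++O(\tau).
\end{equation}

\emph{Step 4: the two scalars.}
For the outcome of index $s_*$, \eqref{eq:linear} gives $\theta_*\le s_*+C\eps$. Splitting at $W=\tau$ and using \eqref{eq:rare} gives $\E[W(U'-u)(W)]\le C\tau$. Since $u$ is Lipschitz,
\[
  \lambda=\E[Wu(W)]+O(\tau)=\lambda\theta_*\E W+O(\eps).
\]
Together with $\E W\le r_*$, this forces $\theta_*=s_*+O(\eps)$ and $\E W=r_*+O(\eps)$. Each of $u,u'$ differs from its tangent at $r_*$ by at most $C(w-r_*)^2$, so
\[
  \E u(W)=U'(r_*)+O(\eps),\qquad \E u'(W)=U''(r_*)+O(\eps).
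\]
Thus $\lambda=r_*U'(r_*)+O(\eps)$ and $1/\beta=T+O(\eps)$.

\emph{Step 5: recovering the payouts.}
Sort one event by increasing $z_i$, and let its bets be $1,\dots,k$. For a nonincreasing vector $v$ vanishing after position $k$, put $y_i(v):=\sum_jp_j(v_i-v_j)_+$. Then $y_i-y_{i+1}=(1-P_i)(v_i-v_{i+1})$ and $y_{k+1}=0$, so for $i\le k$
\[
  v_i=\frac{y_i}{1-P_i}+\sum_{j=i+1}^k\Bigl(\frac1{1-P_j}-\frac1{1-P_{j-1}}\Bigr)y_j .
\]
The coefficients are nonnegative and their sum is at most $1/\kappa$. By the definition of $S_\ell$, the vector $v=\hat g_\ell(\theta_*)$ has $y_i(v)=T(\theta_*-\sigma_{\ell i})_+$. Hence \eqref{eq:linear} implies \eqref{eq:leading}.

\emph{Step 6: the budget.}
Put $\eta:=\eps+m\tau$. Summing \eqref{eq:leading} over the bets gives $\sum\pi_{\ell i}|g_{\ell i}-\hat g_{\ell i}(\theta_*)|\le C\eta$, and so $B(\theta_*)=1-c+O(\eta)$. If $c<\tau$, then $B(\theta_*)\ge1-C\eta$. Otherwise $B(\theta_*)\ge B(1)-C\eta$, by \eqref{eq:twofacts} and because $B$ is $(Tm/\kappa)$-Lipschitz. In either case
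\[
  B(\theta_*)=\min\{1,B(1)\}+O(\eta)=B(\hat\theta)+O(\eta).
\]
Every $\hat g_{\ell i}$ is nondecreasing, so $\sum\pi_{\ell i}|\hat g_{\ell i}(\theta_*)-\hat g_{\ell i}(\hat\theta)|=|B(\theta_*)-B(\hat\theta)|$. This proves \eqref{eq:ellone}.
\end{proof}

\section{The stake law}
We turn to the bets of index above $\theta_*$. To treat cash at the same time, call $(g,s)$ a \emph{position} if it is the payout and index of a bet, or if $(g,s)=(0,1)$. By \eqref{eq:doubling} and \eqref{eq:curve}, every position satisfies
\begin{equation}\label{eq:position}
  U'(c+g)\asymp U'\bigl(c+\xi(s)\bigr).
\end{equation}
The first estimate needs no hypothesis on the arrangement of the indices.

\begin{proposition}[Exponential order in every market]\label{prop:crude}
For every position $(g,s)$ and every $0<\eta<s$,
\[
  \frac{\eta\,(1+m/\kappa)^{-2L/\eta}}{C\,M(s-\eta)}\le U'(c+g)\le\frac{Cm^L}{M(s)} .
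\]
\end{proposition}

\begin{proof}
Put $y:=\xi(s)$ and $x:=\xi(s-\eta)$. On $A_s$ we have $W\le c+my/\kappa$. Hence $\lambda\ge M(s)(m/\kappa)^{-L}U'(c+y)$, which gives the upper bound.

For any $K>0$,
\begin{equation}\label{eq:split}
  \lambda\eta=\E\bigl[U'(W+y)-U'(W+x)\bigr]
  \le U'(c+y)\,\Prob(W\le Kx)+x\,\E\bigl[|U''(W)|;\,W>Kx\bigr].
\end{equation}
The last term is at most $L\lambda/K$. Take $K=2L/\eta$. Every bet of index below $s-\eta$ pays more than $x$, so at most $K$ of them win when $W\le Kx$. Therefore
\[
  \Prob(W\le Kx)\le M(s-\eta)\sum_{k\le K}\binom mk\kappa^{-k}\le M(s-\eta)(1+m/\kappa)^K,
\]
and the lower bound follows.
\end{proof}

We now remove the shift $\eta$ and the powers of $m$.

\begin{definition}
Let $\delta>0$, $h\ge1$ and $s_*\le a\le1-\delta$. The market is \emph{$(\delta,h)$-spread on $[a,1)$} if
\[
  1\le n\bigl([t,t+\delta)\bigr)\le h\qquad\text{for all }a\le t\le1-\delta .
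\]
\end{definition}

For bounded $h$ this says that the indices, weighted by probability, have density of order $1/\delta$. Put
\[
  D(x):=-x\phi'(x),\qquad x_a:=\xi(a).
\]
The quantity $D(x)$ measures the length of the interval of indices whose payouts are of order $x$.

\begin{proposition}[Few bets share a scale]\label{prop:scale}
If the market is $(\delta,h)$-spread on $[a,1)$, then
\[
  D(x)\le C\Bigl(\delta+\sqrt\delta\,\frac x{x_a}\Bigr)\qquad(0<x\le x_a).
\]
\end{proposition}

\begin{proof}
Fix $0<x\le x_a$ and define
\[
  D_k:=\frac1\lambda\E\Bigl[\Bigl(\frac x{W+x}\Bigr)^kU'(W+x)\Bigr].
\]
Then $D_2\le D_1\le D_0\le1$. Regularity gives $D(x)\asymp D_1$ and $x^2\phi''(x)\le L^2D_2$.

Let $I:=[\phi(x),\phi(x/2)]\subset[a,1)$. By convexity its length is at least $D(x)/2$, so
\begin{equation}\label{eq:count}
  n(I)+1\ge\frac{D(x)}{2\delta}.
\end{equation}
By \eqref{eq:curve}, the bets with index in $I$ have payouts in $[x/2,x/\kappa]$. For $k\in\{0,1\}$ let $\Psi(w):=(x/(w+x))^{k+1}U'(w+x)$, a decreasing function. Expand the factor $W$ in $\E[W\Psi(W)]$, keep only those bets, and use $R_\ell\le W$:
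\begin{align*}
  \lambda D_k\ge\frac1x\E\bigl[W\Psi(W)\bigr]
  &\ge\frac1x\sum_{\sigma_{\ell i}\in I}p_{\ell i}g_{\ell i}\,\E\Psi(R_\ell+g_{\ell i})\\
  &\ge\frac{n(I)}2\,\E\Psi(W+x/\kappa)\ge\frac{n(I)}C\,\lambda D_{k+1}.
\end{align*}
The last step is \eqref{eq:doubling}. With \eqref{eq:count} and $D_{k+1}\le D_k$, this gives
\[
  D(x)\,D_{k+1}\le C\delta D_k .
\]
For $k=0$ we obtain $D(x)\le C\sqrt\delta$. For $k=1$ we obtain $\phi''(x)\le C\delta/x^2$. Integrating the second bound from $x$ to $x_a$, and using the first at $x_a$, gives $|\phi'(x)|\le C\delta/x+C\sqrt\delta/x_a$.
\end{proof}

If the market is $(\delta,h)$-spread on all of $[s_*,1)$, the choice $t=\sqrt\delta$ shows that $\eps\le C\sqrt\delta$. So Theorem \ref{thm:leading} applies when $\delta$ is small, and $\theta_*$ below is the level constructed in its proof.

\begin{theorem}[Stake law]\label{thm:main}
There is a constant $C_1$ with the following property. Let the market be $(\delta,h)$-spread on $[a,1)$ with $\delta\le1/C_1$, and let $(g,s)$ be a position. Assume either
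\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $s\ge a+C_1\sqrt\delta$, or
\item $a=s_*$, $h\le1/\delta$ and $s\ge\theta_*+2\delta$.
\end{enumerate}
Then
\begin{equation}\label{eq:law}
  e^{-Ch}\,\frac{\delta}{M(s)}\le U'(c+g)\le Ch^{L+1}\,\frac{\delta}{M(s)} .
\end{equation}
If also $s\le1-C_1\delta$, then $c\le g$, so \eqref{eq:law} holds with $U'(g)$ in place of $U'(c+g)$.
\end{theorem}

\begin{proof}
Put $x_1:=\sqrt\delta\,x_a$. Proposition \ref{prop:scale} gives $D\le C\delta$ on $(0,x_1]$, and hence
\begin{equation}\label{eq:log}
  \phi(x')-\phi(x)\le C\delta\log(x/x')\qquad(0<x'\le x\le x_1).
\end{equation}
In Steps 1--3, $s\in(\delta,1]$ is any number such that
\begin{equation}\label{eq:deep}
  \xi(s-\delta)\le\delta x_a ,
\end{equation}
and we prove the bounds \eqref{eq:law} for $U'(v)$, where $y:=\xi(s)$ and $v:=c+y$. By \eqref{eq:position} this is enough. Step 4 verifies \eqref{eq:deep}.

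\emph{Step 1: the cash is small.}
If $0<x\le\min(c,x_1)$, then $W+x\le2W$, so $|\phi'(0)|\le2^L|\phi'(x)|\le C\delta/x$. By convexity,
\[
  1-\phi(x')\le C\delta\,x'/x\qquad(x'\ge0).
\]
Suppose $c\ge x_1/2$. Taking $x=x_1/2$ and $x'=\delta x_a$ gives $\phi(\delta x_a)\ge1-C\delta^{3/2}$. For small $\delta$ this contradicts \eqref{eq:deep}, which says that $\phi(\delta x_a)\le s-\delta$. Thus $c<x_1/2$ and $v\le x_1$. Taking $x=x'=c$ now gives
\begin{equation}\label{eq:cash}
  \phi(c)\ge1-C\delta .
\end{equation}
With \eqref{eq:curve}, this proves that $c\le g$ when $s\le1-C_1\delta$.

\emph{Step 2: the upper bound.}
By \eqref{eq:log}, $\xi(\sigma)\le y\,e^{-(\sigma-s)/(C\delta)}$ for $s\le\sigma<1$. Given $A_s$, a bet of index at least $s$ wins with probability at most $p_{\ell i}/\kappa$. Grouping the indices into intervals of length $\delta$,
\[
  \E[W\mid A_s]\le c+\kappa^{-2}y\sum_{j\ge0}he^{-j/C}\le Chv .
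\]
Markov's inequality gives
\begin{equation}\label{eq:smallball}
  \Prob(W\le Chv)\ge M(s)/2 .
\end{equation}
Consequently
\[
  C\delta\ge\lambda D(v)\ge\frac1L\,\E\Bigl[\frac v{W+v}\,U'(W+v)\Bigr]
  \ge\frac{M(s)\,U'(v)}{Ch^{L+1}} .
\]

\emph{Step 3: the lower bound.}
Apply \eqref{eq:split} with $\eta=\delta$, $x=\xi(s-\delta)$ and $1\le K\le\delta^{-1/2}$. By \eqref{eq:deep}, $Kx\le x_1$. The last term of \eqref{eq:split} is at most
\[
  2^Lx\,\E|U''(W+Kx)|=\frac{2^L\lambda D(Kx)}K\le\frac{C\lambda\delta}K .
\]
Fix a constant $K$ that makes this at most $\lambda\delta/2$. Then
\[
  \lambda\delta/2\le U'(v)\,\Prob(W\le Kx).
\]
Put $s':=\phi(Kx)$. Every bet of index below $s'$ pays more than $Kx$, so $\Prob(W\le Kx)\le M(s')$. We have $a\le s'\le s$, and $s'\ge s-C\delta$ by \eqref{eq:log}. Hence
\[
  \frac{M(s')}{M(s)}=\prod_\ell\Bigl(1+\frac{F_\ell(s)-F_\ell(s')}{1-F_\ell(s)}\Bigr)
  \le e^{n([s',s))/\kappa}\le e^{Ch},
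\]
and the lower bound follows.

\emph{Step 4: the range of $s$.}
Proposition \ref{prop:scale} gives
\begin{equation}\label{eq:top}
  \phi(\delta x_a)-a=\int_{\delta x_a}^{x_a}D(x)\,\frac{dx}x
  \le C\bigl(\delta\log(1/\delta)+\sqrt\delta\bigr)\le C\sqrt\delta .
\end{equation}
So (a) implies \eqref{eq:deep} when $C_1$ is large.

Under (b) we have $\tau\le e^{-1/(C\sqrt\delta)}$ and $\theta_*\le s-2\delta\le1-2\delta$. By \eqref{eq:twofacts}, $\xi(s-\delta)\le\tau$ and $c<\tau$. Then
\[
  \tfrac12\le\E W-c\le n([s_*,1))\,x_a/\kappa\le C\delta^{-2}x_a .
\]
Thus $\delta x_a\ge\delta^3/C\ge\tau$, and \eqref{eq:deep} holds.
\end{proof}

In the setting of (b), \eqref{eq:leading} gives every payout of index at most $\theta_*-\delta$ with relative error $O(\sqrt\delta)$, because $\hat g_{\ell i}(\theta_*)\ge T\delta$ there. Theorems \ref{thm:leading} and \ref{thm:main} therefore give two-sided estimates for the cash and for all bets outside one window of indices of length $3\delta$.

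\begin{corollary}[Utility-invariant weights]\label{cor:invariant}
Let $U$ and $V$ be regular, with optimal portfolios $(c^U,g^U)$ and $(c^V,g^V)$. For every bet to which Theorem \ref{thm:main} applies for both utilities,
\[
  U'(c^U+g^U_{\ell i})=e^{O(h)}\,V'(c^V+g^V_{\ell i}),
\]
with constants depending also on $V$. In particular, for $U'(w)=w^{-\gamma}$ the quantity $c+g_{\ell i}$ is, up to a factor $e^{O(h)}$, its Kelly value raised to the power $1/\gamma$.
\end{corollary}

\begin{proof}
The quantity $\delta/M(\sigma_{\ell i})$ in \eqref{eq:law} does not involve the utility.
\end{proof}

\begin{corollary}[Random markets]\label{cor:random}
Draw the probabilities and prices of the events independently from a fixed law that respects the bounds $\kappa$ and $\bar r$. Suppose that for one event the mean of the measure $n$ has a density which vanishes below some $a<1$ and lies between two positive constants on $[a,1)$. Then almost surely, for all large $m$, with constants depending also on the law:
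\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item the left side of \eqref{eq:ellone} is $O(m^{-1/2})$;
\item the bets of index at least $a+Cm^{-1/2}$ receive total stake at most $e^{-\sqrt m/C}$;
\item every position $(g,s)$ with $s\ge a+Cm^{-1/2}$ satisfies
\[
  \log U'(c+g)=-\log M(s)+O(\log m).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For an interval $I\subset[a,1)$, the number $n(I)$ is a sum of $m$ independent variables in $[0,1]$, with mean of order $m|I|$. Let $\delta=K\log m/m$ with $K$ a large constant, and partition $[a,1)$ into equal intervals of length between $\delta/3$ and $\delta/2$. By Chernoff's bound and the Borel--Cantelli lemma, eventually each of them has $1\le n(I)\le C\log m$, and also $n([a,a+m^{-1/2}])\ge\sqrt m/C$. Then $a\le s_*\le a+\delta$, the market is $(\delta,C\log m)$-spread on $[s_*,1)$, and $\eps\le Cm^{-1/2}$. Hence $\theta_*+2\delta\le a+Cm^{-1/2}$. Apply Theorems \ref{thm:leading} and \ref{thm:main}(b).
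\end{proof}

\section{The exact constant for long shots}
When each event is unlikely to produce a winning bet, the two sides of \eqref{eq:curve} agree asymptotically. The law then has a universal constant.

\begin{theorem}[Exact asymptotics]\label{thm:constant}
Let $U'(w)=w^{-\gamma}$ with $\gamma>0$. Consider a sequence of markets that are $(\delta,h)$-spread on $[s_*,1)$, with $h$ and $\bar r$ fixed, $\delta\to0$ and $\max_\ell F_\ell(1)\to0$. In each market choose a bet, with payout $g$ and index $s$, such that $s-s_*$ and $1-s$ stay bounded away from zero. Suppose that the indices have a local density $d\asymp1/\delta$ at $s$, in the sense that
\[
  n\bigl([s+t_1/d,\ s+t_2/d)\bigr)\to t_2-t_1\qquad\text{for all fixed }t_1<t_2 .
\]
Then
\[
  g^\gamma\sim\frac{e^{-\gamma\gE}\,r_*^{\gamma-1}}{\Gamma(\gamma+1)}\;d\,M(s).
\]
For logarithmic utility, $g\sim e^{-\gE}d\,M(s)$.
\end{theorem}

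The proof passes to a scaling limit and identifies it by the following fact. The function $H$ in its proof is Volterra's Lyapunov function for competing species.

\begin{proposition}[Rigidity of the limit]\label{prop:rigid}
Let $\rho(y):=e^y/(1+e^y)^2$. If $f\in C^1(\R)$ lies between two positive constants and $f'=f\,(\gamma-\rho*f)$, then $f\equiv\gamma$.
\end{proposition}

\begin{proof}
The function $v:=f-\gamma$ is bounded and Lipschitz. Since $\int\rho=1$, the bounded function $H:=f-\gamma\log f$ satisfies $H'=-v\,(\rho*v)$. For bounded $w$ put
\[
  Jw(x):=x\int_0^\infty e^{-tx}w(\log t)\,dt .
\]
By uniqueness of the Laplace transform, $J$ is injective on bounded continuous functions. For $I=[y_1,y_2]$, Fubini's theorem gives
\begin{align}
  \int_0^\infty\bigl(J(v\mathbf 1_I)\bigr)^2\,\frac{dx}x
  &=\int_I\!\int_I\rho(y-y')v(y)v(y')\,dy'\,dy\notag\\
  &=H(y_1)-H(y_2)-\int_I\!\int_{\R\setminus I}\rho(y-y')v(y)v(y')\,dy'\,dy .\label{eq:energy}
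\end{align}
The right side is bounded uniformly in $I$, because $\int|y|\rho(y)\,dy<\infty$. By Fatou's lemma, $Jv\in L^2(dx/x)$.

Translating $v$ dilates the argument of $Jv$. So every locally uniform limit $w$ of translates $v(\cdot+y)$ with $|y|\to\infty$ has $Jw=0$, and is therefore zero. By the Arzel\`a--Ascoli theorem, $v(y)\to0$ as $|y|\to\infty$. Now the right side of \eqref{eq:energy} tends to zero as $I\uparrow\R$. Hence $Jv=0$ and $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Constants may depend on the sequence of markets. Put $x_0:=\xi(s)$. We may use \eqref{eq:curve} with $\kappa\to1$, so $g_{\ell i}/\xi(\sigma_{\ell i})\to1$ uniformly over the bets, and in particular $g\sim x_0$. Let $\nu$ be the measure that gives mass $p_{\ell i}$ to the point $g_{\ell i}/x_0$ for each bet. Define
\[
  \Lambda(x):=d\,D(x_0x),
  \qquad
  q(t):=\frac d{\lambda\Gamma(\gamma)}\Bigl(\frac t{x_0}\Bigr)^\gamma\E e^{-tW/x_0}.
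\]
The formula $\Gamma(\gamma)w^{-\gamma}=\int_0^\infty t^{\gamma-1}e^{-tw}\,dt$ gives
\begin{equation}\label{eq:laplace}
  \Lambda(x)=x\int_0^\infty e^{-tx}q(t)\,dt .
\end{equation}

\emph{Step 1: uniform bounds.}
By \eqref{eq:log}, \eqref{eq:cash} and \eqref{eq:top}, both $x_1/x_0$ and $x_0/c$ are at least $e^{1/(C\delta)}$. For $2x\le x_1/x_0$ we have $\Lambda(x)\le C$. For the same $x$ we have $\nu([x,2x])\le C$, because by \eqref{eq:log} the bets involved have indices in an interval of length $C\delta$. For every $x$ both quantities are at most $C/\delta$. Also $e^{-w}\le C(1+w)^{-\gamma-1}$ for $w\ge0$. Therefore
\begin{equation}\label{eq:dominate}
  \Lambda(x)+\nu([x,2x])\le C(1+\log_+x),\qquad q(t)\le C\Lambda(1/t)\qquad(x,t>0),
\end{equation}
and for each fixed $t$ we eventually have $q(t)\le C$.

Fix $t$, and put $y:=x_0/t$ and $s':=\phi(y)$. By \eqref{eq:log}, $s'-s\to0$, so eventually $s'$ satisfies \eqref{eq:deep} and $c\le y$. Then \eqref{eq:smallball} gives $\Prob(W\le Cy)\ge M(s')/2$, and Step 3 of the proof of Theorem \ref{thm:main} gives $y^{-\gamma}M(s')\ge\delta/C$. Hence eventually $q(t)\ge1/C$, with $C$ independent of $t$.

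\emph{Step 2: a scaling limit.}
The functions $t^{-\gamma}q(t)$ are convex. So every subsequence has a further subsequence along which $q\to q_\infty$ locally uniformly, where $1/C\le q_\infty\le C$. By \eqref{eq:dominate} and dominated convergence, $\Lambda\to\Lambda_\infty$, where $\Lambda_\infty$ and $q_\infty$ are related by \eqref{eq:laplace}. Since
\[
  d\bigl(\phi(x_0x)-s\bigr)=-\int_1^x\Lambda(x')\,\frac{dx'}{x'},
\]
the local density hypothesis and \eqref{eq:curve} show that $\nu\to\Lambda_\infty(x)\,dx/x$ vaguely on $(0,\infty)$.

The Laplace transform of $W$ factors over the events, a fact used for numerical work in \cite{TL}. Here it gives
\[
  \frac{\E e^{-tW/x_0}}{M(s)}=e^{-tc/x_0}\prod_\ell\Bigl(1+\frac{b_\ell}{1-F_\ell(s)}\Bigr),
  \qquad
  b_\ell:=\sum_{i:\ \sigma_{\ell i}<1}p_{\ell i}\bigl(e^{-tg_{\ell i}/x_0}-\mathbf 1_{\{\sigma_{\ell i}\ge s\}}\bigr).
\]
With $x=g_{\ell i}/x_0$, the indicator is $1$ for $x\le1$ and $0$ for $x>1/\kappa$. So for fixed $t$ the bracket in $b_\ell$ is $O(\min(x,e^{-tx}))$. By \eqref{eq:dominate}, $\sum_\ell|b_\ell|$ is bounded, and the contribution from $x$ near $0$ or $\infty$ is uniformly small. Also $\max_\ell|b_\ell|\to0$, $\max_\ell F_\ell(s)\to0$ and $c/x_0\to0$. Taking logarithms and passing to the limit, we find that
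\[
  Z:=\lim\frac{d\,M(s)}{\lambda\Gamma(\gamma)x_0^\gamma}
\]
exists in $(0,\infty)$ along the subsequence, and that
\begin{equation}\label{eq:limit}
  \log q_\infty(t)=\log Z+\gamma\log t+\int_0^\infty\bigl(e^{-tx}-\mathbf 1_{\{x\le1\}}\bigr)\Lambda_\infty(x)\,\frac{dx}x .
\end{equation}

\emph{Step 3: identification.}
Differentiating \eqref{eq:limit} and inserting \eqref{eq:laplace},
\[
  \frac{tq_\infty'(t)}{q_\infty(t)}=\gamma-\int_0^\infty\frac{t\,q_\infty(t')}{(t+t')^2}\,dt' .
\]
Proposition \ref{prop:rigid} applies to $f(y)=q_\infty(e^y)$. Thus $q_\infty\equiv\gamma$ and $\Lambda_\infty\equiv\gamma$. Since $\int_0^\infty(e^{-x}-\mathbf 1_{\{x\le1\}})\,dx/x=-\gE$, setting $t=1$ in \eqref{eq:limit} gives $Z=\gamma e^{\gamma\gE}$. This value does not depend on the subsequence. Finally $g\sim x_0$, and $\lambda\sim r_*^{1-\gamma}$ by Theorem \ref{thm:leading}.
\end{proof}

\begin{remark}[Fair coins at graded odds]\label{rem:coins}
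Offer a Kelly bettor $m$ fair coins, with heads on coin $\ell$ priced at $(m+\ell-1)/(4m)$ and tails at the complementary price. The indices of the bets are equally spaced in $[1/2,1)$, so the market is $(1/m,1)$-spread, and $M(\sigma_\ell)=2^{1-\ell}$. Here $\hat g_\ell(\vartheta)=8(\vartheta-\sigma_\ell)_+$, and $B(\theta_*)=1+O(m^{-1/2})$ places $\theta_*$ at rank $\sqrt{2m}+O(1)$. By Theorems \ref{thm:leading} and \ref{thm:main}, the stakes satisfy
\[
  \pi_\ell g_\ell=\frac{\sqrt{2m}-\ell+O(1)}m\quad(\ell\le\sqrt{2m}),
  \qquad
  \pi_\ell g_\ell\asymp m2^{-\ell}\quad(\sqrt{2m}+C\le\ell\le m-C),
\]
and $c\asymp m2^{-m}$. All $m$ coins are backed, but within a bounded number of ranks the stake falls from order $1/m$ to order $m2^{-\sqrt{2m}}$.
\end{remark}

\begin{remark}[The index is not the edge ratio]
Take one event with $p=(0.5,0.3,0.2)$ and $\pi=(0.3,0.31,0.45)$, and another with $p=(0.5,0.5)$ and $\pi=(0.45,0.6)$. The second outcome of the first event has edge ratio $30/31<1$ and index $49/60$. The first outcome of the second event has edge ratio $10/9$ and index $9/10$. By Theorem \ref{thm:index}, for any admissible utility and any exposure cap, a bettor who backs this favorable outcome also backs the unfavorable one.
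\end{remark}

\begin{remark}[Exhausted cash]
It is observed in \cite{Long} that the threshold identity acquires a utility-dependent term when $c=0$. Theorem \ref{thm:index} shows what survives. Utility and the exposure cap act on the support only through the one number $\theta$. The supports of all bettors are therefore nested, and two bettors who back the same number of outcomes back the same outcomes.
\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:main} is sharp up to constant factors when $h$ is bounded, and up to polynomial factors in the random markets of Corollary \ref{cor:random}. The exact constant is proved only for long shots. We do not identify it when the winning probabilities stay bounded away from zero.
\end{remark}

\end{document}
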